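# An Inertial Relaxed CQ Algorithm That Breaks the $\varepsilon^{-2}$ Subgradient Barrier for Partially Separable Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a randomized inertial relaxed CQ algorithm for consistent split feasibility problems in separable Hilbert spaces. It uses only values and subgradients of the constraints, needs no operator norm, and converges strongly almost surely when the subdifferentials are bounded on bounded sets. Suppose that each constraint is Lipschitz and is a sum of convex functions of at most $r$ linear forms, as are the $\ell_1$ norm and discrete total variation. For fixed $r$, an expected relative residual $\varepsilon$ is then reached with $O(\varepsilon^{-1})$ iterations and $O(\varepsilon^{-3/2}\log(2/\varepsilon))$ subgradients. The algorithm does not know the decomposition, and the bounds depend neither on the dimension nor on the number of terms. General Lipschitz convex constraints require order $\varepsilon^{-2}$ subgradients. The iteration count is optimal among linear-span methods, while the optimality of the exponent $3/2$ is left open. We also treat convex minimization and signal recovery.

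**Keywords:** split feasibility problem; relaxed CQ algorithm; inertial technique; oracle complexity; partial separability; signal recovery

**MSC:** 47J25; 65K05; 90C25; 90C60

## 1. Introduction

Let $X$ and $Y$ be separable real Hilbert spaces, let $A:X\to Y$ be bounded and linear, and let $C\subseteq X$ and $Q\subseteq Y$ be closed and convex. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$\Omega:=\{x\in C: Ax\in Q\}.$$
Byrne [2] solved it by the CQ iteration
$$x_{n+1}=P_C[x_n-\tau A^*(I-P_Q)Ax_n].$$
For level sets $C=\{c\le0\}$ and $Q=\{q\le0\}$, Yang [3] replaced $C$ and $Q$ by the half-spaces obtained by linearizing $c$ and $q$. This relaxed algorithm sees each constraint only through its values and subgradients. López et al. [4] then removed $\|A\|$ from the step size.

Later work added Polyak's inertial term [5] in order to gain speed; see, for example, [6,7]. Suebcharoen et al. [8] combined it with two adaptive step sizes:
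$$\omega_n=x_n+\chi_n(x_n-x_{n-1}),\qquad \zeta_n=\omega_n-\tau_n\nabla f_n(\omega_n),\qquad \vartheta_n=P_{C_n}[\zeta_n-\nu_n\nabla f_n(\zeta_n)],$$
followed by a viscosity step. Here $C_n,Q_n$ are the half-spaces and $f_n=\frac12\operatorname{dist}(A\cdot,Q_n)^2$. They proved strong convergence and observed fast signal recovery for $c=\|\cdot\|_1-\varsigma$. Their proof treats inertia as a vanishing perturbation and gives no rate. This raises the question of whether inertia can provably accelerate a method that sees such constraints only through half-spaces.

For arbitrary convex constraints it cannot. Let $c$ be $L$-Lipschitz and let $R=\operatorname{dist}(x_0,\Omega)$. In high dimension, reaching $c(x)\le\varepsilon LR$ takes order $\varepsilon^{-2}$ subgradients in the worst case [9], and plain subgradient projections already achieve this. Up to logarithms, $\varepsilon^{-2}$ rounds remain necessary with randomization and polynomially many queries per round [10,11].

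The constraints of signal recovery, however, are usually *partially separable* [12]: they are sums of many terms, each depending on a few linear forms. Smoothing [13] and primal–dual splitting [14] handle such sums in $O(\varepsilon^{-1})$ iterations, but they need access to the individual terms. Randomized smoothing needs only subgradients. In $\mathbb R^N$, after $n$ iterations with $m$ subgradients each, its error is [15]
$$O\Big(LR\Big[\frac{N^{1/4}}{n}+\frac1{\sqrt{mn}}\Big]\Big).\tag{1}$$
This bound depends on the dimension and still calls for $\varepsilon^{-2}$ subgradients, as do the refinements in [11,16]. Better bounds are known under additional local assumptions on the subgradients [17]. We know of no earlier dimension-free bound $o(\varepsilon^{-2})$ in this oracle model, even for all $L$-Lipschitz functions of the form $\|Dx-b\|_1$.

We prove such a bound. For sums of convex functions of a fixed number of linear forms, our algorithm has expected residual
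$$O\Big(LR\Big[\frac1n+\frac{\log 2n}{m\sqrt n}\Big]\Big).\tag{2}$$
Compared with (1), the dimension has disappeared and $\sqrt m$ has become $m$. Taking $m\approx\sqrt n\log 2n$ gives $O(\varepsilon^{-1})$ iterations and $O(\varepsilon^{-3/2}\log(2/\varepsilon))$ subgradients.

Two ideas lead to (2). First, subgradients are taken at $m$ points whose offsets are random walks built from the algorithm's own steps. Each hidden term is thereby smoothed at the scale on which its argument moves. Second, the offsets are kept rather than resampled. The resulting average of $m$ translates of the constraint is convex, and its kinks are smaller by a factor of about $m$. It need not be close to its expectation, so the Monte Carlo rate $m^{-1/2}$ never enters.

Several ingredients are borrowed. Without the offsets, our iteration is essentially the accelerated level method of [18,19], and its third half-space is Haugazeau's (see [20]). Random-walk and Gaussian perturbations are used in online learning [21,22], and the potential $\operatorname{tr}\Sigma^{1/2}$ comes from AdaGrad [23].

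Section 2 contains the probabilistic estimates. Section 3 presents the algorithm, its convergence, and a matching lower bound on iterations. Section 4 treats signal recovery.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^r$ and $t_+=\max\{t,0\}$. The letter $K$ denotes absolute constants that may change from line to line. The symbols $\gamma$ and $\xi$ denote a standard Gaussian scalar and vector, independent of everything else.

Fix $m\in\mathbb N$ and independent standard Gaussian variables $\gamma_k^j$, for $k\ge1$ and $1\le j\le m$. Put $\mathcal F_k=\sigma(\gamma_i^j:i<k,\ j\le m)$ and
$$\Theta_n:=\sqrt r+\frac{r^2\sqrt n\,\log(2rn)}{m}.$$

**Definition 1.** A function $f:X\to\mathbb R$ is *$(r,L)$-separable* if it is $L$-Lipschitz and
$$f(x)=f_0(x)+\int h\big(t,(Dx)(t)\big)\,d\mu(t).$$
Here $f_0$ is continuous and affine, $\mu$ is $\sigma$-finite, and $D:X\to L^1(\mu;\mathbb R^r)$ is linear with $\|D\|\le L$. The function $h$ is measurable, and each $h(t,\cdot)$ is convex, $1$-Lipschitz and zero at the origin.

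For finite sums, the ordinary Lipschitz constant controls $L$.

**Proposition 1.** *Let $f$ be $L_0$-Lipschitz.*

*(i) If $f$ is a finite sum of real convex functions, each depending on at most $r$ continuous linear forms, then $f$ is $(r,2\sqrt rL_0)$-separable.*

*(ii) If $f(x)=\sum_{i=1}^p\|T_ix-b_i\|-\varsigma$, where the $T_i$ are bounded linear maps into separable Hilbert spaces, then $f$ is $(1,L_0)$-separable.*

**Proof.** (i) Write $f=\sum_if_i$. Consider the recession functions
$$f_i^\infty(v)=\lim_{s\to\infty}\frac{f_i(sv)}s=\sup_x\,[f_i(x+v)-f_i(x)],$$
and put $w_i(v)=f_i^\infty(v)+f_i^\infty(-v)\ge0$. Then $\sum_iw_i(v)\le2L_0\|v\|$, and each $w_i$ is a seminorm whose kernel has codimension at most $r$. John's theorem [24] gives a linear $D_i:X\to\mathbb R^r$ with $w_i(v)\le|D_iv|\le\sqrt r\,w_i(v)$. For $g_i\in\partial f_i(0)$,
$$|f_i(x+v)-f_i(x)-\langle g_i,v\rangle|\le w_i(v)\le|D_iv|.$$
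Hence $f_i-f_i(0)-\langle g_i,\cdot\rangle=h_i\circ D_i$, with $h_i$ convex and $1$-Lipschitz on the range of $D_i$. Extend $h_i$ by orthogonal projection and take $\mu$ to be counting measure.

(ii) The map $y\mapsto\sqrt{\pi/2}\sum_l\langle y,e_l\rangle\xi_l$, with $(e_l)$ an orthonormal basis and $\xi_l$ independent standard Gaussians, embeds a Hilbert space isometrically in $L^1$. Thus $f(x)=\int|Dx-\beta|\,d\mu-\varsigma$ for some $\beta\in L^1(\mu)$, and $\|Dv\|_{L^1}=\sum_i\|T_iv\|=f^\infty(v)\le L_0\|v\|$. $\square$

Part (ii) covers analysis-$\ell_1$ norms, overlapping group norms, discrete total variation and the residual norm. Part (i) also covers hinge losses and sums of maxima over small patches.

**Lemma 1.** *Let $h:\mathbb R^r\to\mathbb R$ be $1$-Lipschitz, and put $h_\Sigma(y)=\mathbb Eh(y+\Sigma^{1/2}\xi)$ for $\Sigma\succeq0$. For all $y,a\in\mathbb R^r$,*
$$h_{\Sigma+4aa^\top}(y)-h_\Sigma(y)\le4\big[\operatorname{tr}(\Sigma+aa^\top)^{1/2}-\operatorname{tr}\Sigma^{1/2}\big].$$

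**Proof.** By continuity, assume $\Sigma\succ0$. Let $H=\nabla^2h_\Sigma(y)$. Gaussian integration by parts gives
$$H\Sigma^{1/2}=\mathbb E[\nabla h(y+\Sigma^{1/2}\xi)\,\xi^\top],$$
which has operator norm at most $1$. The symmetric matrix $\Sigma^{1/4}H\Sigma^{1/4}$ is similar to it, so $H\preceq\Sigma^{-1/2}$. With $\Sigma(s)=\Sigma+saa^\top$, it follows that
$$\frac d{ds}h_{\Sigma(s)}(y)=\tfrac12a^\top\nabla^2h_{\Sigma(s)}(y)\,a\le\tfrac12a^\top\Sigma(s)^{-1/2}a=\frac d{ds}\operatorname{tr}\Sigma(s)^{1/2}.$$
Integrate over $[0,4]$ and use the concavity of $s\mapsto\operatorname{tr}\Sigma(s)^{1/2}$. $\square$

The next lemma is a form of the classical Marcinkiewicz–Zygmund inequality. For an integrable $\mathcal F_k$-measurable vector $d$, we always take a version of $(Dd)(t)$ that is jointly measurable for $\mathcal F_k$ and $t$. Approximation by simple vectors provides one.

**Lemma 2.** *Let $D:X\to L^1(\mu;\mathbb R^r)$ be linear with $\|D\|\le L$. For square-integrable random vectors $d_1,\dots,d_n$ in $X$,*
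$$\int\Big(\mathbb E\sum_k|(Dd_k)(t)|^2\Big)^{1/2}d\mu(t)\le2L\Big(\mathbb E\sum_k\|d_k\|^2\Big)^{1/2}.$$

**Proof.** A centered Gaussian vector $W$ satisfies $(\mathbb E|W|^2)^{1/2}\le\sqrt{\pi/2}\,\mathbb E|W|$, as one sees by diagonalizing its covariance and using the concavity of the square root. Hence, for finitely many fixed $v_i\in X$,
$$\int\Big(\sum_i|Dv_i|^2\Big)^{1/2}d\mu\le2\,\mathbb E\Big\|D\sum_i\xi_iv_i\Big\|_{L^1}\le2L\Big(\sum_i\|v_i\|^2\Big)^{1/2}.$$
For simple $d_k$, apply this to the vectors $\mathbb P(d_k=v)^{1/2}v$. The general case follows by approximation and Fatou's lemma. $\square$

The following estimate is the source of the factor $1/m$ in (2). The shifts $\rho_k$ and directions $a_k$ may depend arbitrarily on the current positions of all $m$ walks.

**Lemma 3.** *Let $h_1,\dots,h_n:\mathbb R^r\to\mathbb R$ be deterministic, convex and $1$-Lipschitz, and put*
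$$\Gamma_k(y,a)=\mathbb Eh_k(y+2\gamma a)-h_k(y).$$
*Let $a_k,\rho_k\in\mathbb R^r$ be $\mathcal F_k$-measurable. Set $S=(\sum_{k\le n}|a_k|^2)^{1/2}$ and $z_k^j=\sum_{i<k}\gamma_i^ja_i$, and assume that $|\rho_k|\le n^2S$. Then*
$$\mathbb E\sum_{k=1}^n\frac1m\sum_{j=1}^m\Gamma_k(\rho_k+z_k^j,a_k)\le K\Theta_n(\mathbb ES^2)^{1/2}.\tag{3}$$

**Proof.** The cases $\mathbb ES^2\in\{0,\infty\}$ are trivial. Rescaling the vectors and replacing $h_k$ by $h_k(s\,\cdot)/s$, we may assume $\mathbb ES^2=1$. Note that $0\le\Gamma_k(y,a)\le2|a|$ and that $\Gamma_k$ is $2$-Lipschitz in each argument. Put
$$\Sigma_k=\sum_{i<k}a_ia_i^\top,\qquad\bar\Gamma_k(\rho,a,\Sigma)=\mathbb E_\xi\Gamma_k(\rho+\Sigma^{1/2}\xi,a).$$
By Lemma 1 and telescoping,
$$\sum_{k\le n}\bar\Gamma_k(\rho_k,a_k,\Sigma_k)\le4\operatorname{tr}\Sigma_{n+1}^{1/2}\le4\sqrt r\,S.\tag{4}$$
We shall bound the empirical average by *twice* $\bar\Gamma_k$ plus a term of order $1/m$.

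*Step 1: fixed parameters.* Fix deterministic $k$, $\rho$, $a$ and $\Sigma\succeq0$, and let $\Lambda>0$. We claim that, outside an event of probability at most $e^{-\Lambda}$, the relation $\Sigma_k\preceq\Sigma$ implies
$$\frac1m\sum_j\mathbb E_\xi\Gamma_k\big(\rho+z_k^j+(\Sigma-\Sigma_k)^{1/2}\xi,\,a\big)\le2\bar\Gamma_k(\rho,a,\Sigma)+\frac{2\Lambda|a|}m.\tag{5}$$

We may assume $a\ne0$. Put $\tilde a_i=a_i\mathbf 1\{\Sigma_{i+1}\preceq\Sigma\}$, which is $\mathcal F_i$-measurable, and define $\tilde z_i^j$ and $\tilde\Sigma_i$ from these increments. Since $(\Sigma_i)$ is nondecreasing, $\tilde\Sigma_i\preceq\Sigma$ always holds. On $\{\Sigma_k\preceq\Sigma\}$ we have $\tilde z_k^j=z_k^j$ and $\tilde\Sigma_k=\Sigma_k$.

With fresh independent standard Gaussian vectors $\xi^j$, let
$$w^j=\tilde z_k^j+(\Sigma-\tilde\Sigma_k)^{1/2}\xi^j.$$
For any $\theta_1,\dots,\theta_m\in\mathbb R^r$, the process
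$$\exp\Big(\sqrt{-1}\sum_j\langle\theta_j,\tilde z_i^j\rangle+\tfrac12\sum_j\theta_j^\top\tilde\Sigma_i\theta_j\Big),\qquad 1\le i\le k,$$
is a bounded martingale starting at $1$. So the joint characteristic function of the $w^j$ is $\exp(-\frac12\sum_j\theta_j^\top\Sigma\theta_j)$. That is, $w^1,\dots,w^m$ are independent $N(0,\Sigma)$ vectors.

Let $\psi(w)=\Gamma_k(\rho+w,a)/(2|a|)\in[0,1]$. Jensen's inequality and the bound $e^s\le1+2s$ on $[0,1]$ give
$$\mathbb E\exp\Big(\sum_j\mathbb E[\psi(w^j)\mid\mathcal F_k]\Big)\le\mathbb E\exp\Big(\sum_j\psi(w^j)\Big)\le\exp\big(2m\,\mathbb E\psi(w^1)\big).$$
Markov's inequality now yields (5).

*Step 2: discretization.* Let $\delta=(2r^2n^2)^{-1}$. Let $\mathcal N$ consist of all $(k,\rho,a,\Sigma)$ with $k\le n$ and $\Sigma\succeq0$ such that the entries of $\rho,a,\Sigma$ lie in $\delta\mathbb Z\cap[-2n^3,2n^3]$. Then $\#\mathcal N\le n(9r^2n^5)^{3r^2}$, so
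$$\Lambda:=\log(n\,\#\mathcal N)\le17r^2\log(2rn).$$
Let $E$ be the event that $S\le n$ and that the implication of Step 1 holds throughout $\mathcal N$. Then $\mathbb P(E^c)\le2/n$.

Work on $E$ and fix $k$. Round the entries of $\rho_k$, $a_k$ and $\Sigma_k$ toward zero to $\delta\mathbb Z$, and add $r\delta I$ to the rounded matrix. This gives $(k,\rho,a,\Sigma)\in\mathcal N$ with
$$|\rho-\rho_k|\le\tfrac1n,\quad|a-a_k|\le\tfrac1n,\quad|a|\le|a_k|,\quad\Sigma\succeq\Sigma_k,\quad\operatorname{tr}(\Sigma-\Sigma_k)\le\tfrac1{n^2}.$$
Replacing $(\rho,a,\Sigma)$ by $(\rho_k,a_k,\Sigma_k)$ changes the left side of (5) by at most $6/n$, and changes $\bar\Gamma_k$ by at most $6/n$. Hence
$$\frac1m\sum_j\Gamma_k(\rho_k+z_k^j,a_k)\le2\bar\Gamma_k(\rho_k,a_k,\Sigma_k)+\frac{2\Lambda|a_k|}m+\frac{18}n.$$

*Step 3: summation.* By (4) and $\sum_k|a_k|\le\sqrt nS$, the sum in (3) is at most $(8\sqrt r+2\Lambda\sqrt n/m)S+18$ on $E$. On $E^c$ it is at most $2\sqrt nS$, and the Cauchy–Schwarz inequality gives $\mathbb E[2\sqrt nS\mathbf 1_{E^c}]\le3$. This proves (3). $\square$

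## 3. Main Result

We make the following requirements.

- **(R1)** The operator $A$ is bounded and linear, and $\Omega\ne\emptyset$. We fix $x_0\in X$ and put $R=\operatorname{dist}(x_0,\Omega)$.
- **(R2)** We have $C=\{c\le0\}$ and $Q=\{q\le0\}$, where $c:X\to\mathbb R$ and $q:Y\to\mathbb R$ are convex and continuous. Their subdifferentials are bounded on bounded sets.
- **(R3)** Subgradients are supplied by arbitrary measurable selections.

---

**Algorithm 1** Inertial relaxed CQ algorithm with persistent offsets

**Initialization:** Choose $m\in\mathbb N$. Set $u_1=x_1=x_0$, $Z_1^1=\dots=Z_1^m=0$ and $n=1$.

**Step 1.** Compute
$$\omega_n=x_n+\frac{n-1}{n+1}(x_n-x_{n-1}),\qquad p_n^j=\omega_n+\frac{Z_n^j}{n+1}\quad(1\le j\le m).$$

**Step 2.** Take $\lambda_n^j\in\partial c(p_n^j)$ and $\eta_n^j\in\partial q(Ap_n^j)$, and form
$$\begin{aligned}
C_n&=\Big\{x:\sum_j\big[c(p_n^j)+\langle\lambda_n^j,x-p_n^j\rangle\big]\le0\Big\},\\
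Q_n&=\Big\{y:\sum_j\big[q(Ap_n^j)+\langle\eta_n^j,y-Ap_n^j\rangle\big]\le0\Big\},\\
W_n&=\{x:\langle x-u_n,x_0-u_n\rangle\le0\}.
\end{aligned}$$

**Step 3.** Set $u_{n+1}=P_{C_n\cap A^{-1}(Q_n)\cap W_n}(x_0)$.

**Step 4.** With $d_n=u_{n+1}-u_n$, update
$$x_{n+1}=\frac{nx_n+u_{n+1}}{n+1},\qquad Z_{n+1}^j=Z_n^j+\gamma_n^jd_n.$$
Increase $n$ by one and return to **Step 1**.

---

Step 3 has the form
$$u_{n+1}=x_0+\beta_n(u_n-x_0)-\tau_n\sum_j\lambda_n^j-\nu_nA^*\sum_j\eta_n^j.$$
The two adaptive step sizes $\tau_n,\nu_n\ge0$ and the weight $\beta_n\ge0$ solve a quadratic program in three variables. The points $Ap_n^j$ can be updated from $Au_n$ by linearity. Thus an iteration costs one product with $A$, one with $A^*$, and $m$ oracle calls for each constraint. It stores $O(m)$ vectors.

Below, $f$ stands for $c$ or $q\circ A$, and $g_k^j$ stands for $\lambda_k^j$ or $A^*\eta_k^j$, respectively. Define
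$$\ell_k^j(x)=f(p_k^j)+\langle g_k^j,x-p_k^j\rangle\le f(x),\qquad\bar\ell_k=\frac1m\sum_j\ell_k^j,\qquad\bar Z_k=\frac1m\sum_jZ_k^j.$$
The vectors $p_k^j$, $g_k^j$ and $d_k$ are $\mathcal F_k$-measurable. We first record the standard properties of Step 3.

**Lemma 4.** *Algorithm 1 is well defined. For all $n$,*
$$\bar\ell_n(u_{n+1})\le0,\qquad\|x_n-x_0\|\le R,\qquad\sum_{k\ge1}\|d_k\|^2\le R^2.$$

**Proof.** The subgradient inequality gives $\Omega\subseteq C_n\cap A^{-1}(Q_n)$. Also $W_1=X$. If $\Omega\subseteq W_n$, then $u_{n+1}$ exists, $\|u_{n+1}-x_0\|\le R$, and the projection inequality gives $\Omega\subseteq W_{n+1}$. Since $u_{n+1}\in W_n$,
$$\|u_{n+1}-x_0\|^2\ge\|u_n-x_0\|^2+\|d_n\|^2.$$
Summing gives the third assertion. The second holds because $x_n$ is the average of $u_1,\dots,u_n$, and the first holds by Step 3. $\square$

The next two results do not depend on Step 3. They hold for any rule that makes $u_{k+1}$ square integrable and $\mathcal F_k$-measurable.

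**Lemma 5.** *Put $y_k^j=x_k+Z_k^j/k$ and*
$$\Delta_k=\frac1m\sum_j\gamma_k^j\langle g_k^j,d_k\rangle,\qquad B_k=\frac{k+1}m\sum_j\big[f(y_{k+1}^j)-\ell_k^j(y_{k+1}^j)\big]\ge0.$$
*Then*
$$y_{k+1}^j=p_k^j+\frac{(1+\gamma_k^j)d_k}{k+1}\tag{6}$$
*and*
$$nf\Big(x_n+\frac{\bar Z_n}n\Big)\le f(x_0)+\sum_{k<n}\big[\bar\ell_k(u_{k+1})+\Delta_k+B_k\big].\tag{7}$$

**Proof.** Since $u_k=kx_k-(k-1)x_{k-1}$, we have $(k+1)\omega_k=kx_k+u_k$. Step 4 gives
$$(k+1)y_{k+1}^j=ky_k^j+u_{k+1}+\gamma_k^jd_k,$$
and (6) follows. As $\ell_k^j$ is affine and lies below $f$,
$$(k+1)\ell_k^j(y_{k+1}^j)\le kf(y_k^j)+\ell_k^j(u_{k+1})+\gamma_k^j\langle g_k^j,d_k\rangle.$$
Hence $G_k=\frac km\sum_jf(y_k^j)$ satisfies
$$G_{k+1}\le G_k+\bar\ell_k(u_{k+1})+\Delta_k+B_k.$$
Finally, $G_1=f(x_0)$, and $G_n\ge nf(x_n+\bar Z_n/n)$ by convexity. $\square$

**Proposition 2.** *Suppose that $f$ is $(r,L)$-separable, and let $V=(\mathbb E\sum_{k<n}\|d_k\|^2)^{1/2}$. Then*
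$$\mathbb E\Big[nf(x_n)-f(x_0)-\sum_{k<n}\bar\ell_k(u_{k+1})\Big]_+\le KL\Theta_nV.$$

**Proof.** Assume $n\ge2$. Orthogonality of martingale increments gives $\mathbb E|\sum_{k<n}\Delta_k|\le LV$ and $\mathbb E\|\bar Z_n\|\le V$. By (7) and the Lipschitz property, it remains to bound $\mathbb E\sum_{k<n}B_k$.

The ratio of the $N(1,1)$ density to the $N(0,4)$ density is at most $2e^{1/6}<3$. Since $f-\ell_k^j\ge0$, identity (6) implies
$$\mathbb E[B_k\mid\mathcal F_k]\le\frac{3(k+1)}m\sum_j\Big[\mathbb E_\gamma f\Big(p_k^j+\frac{2\gamma d_k}{k+1}\Big)-f(p_k^j)\Big].\tag{8}$$

We now use Definition 1. For fixed $t$, put
$$a_k=(Dd_k)(t),\qquad\rho_k=\sum_{i<k}(k+1-i)a_i,\qquad h_k(y)=(k+1)\,h\Big(t,(Dx_0)(t)+\frac y{k+1}\Big).$$
These data satisfy the hypotheses of Lemma 3 with $n-1$ in place of $n$, and $z_k^j=(DZ_k^j)(t)$. Moreover,
$$(k+1)(p_k^j-x_0)=\sum_{i<k}(k+1-i)d_i+Z_k^j.$$
The affine part of $f$ cancels in (8), so the right side of (8) equals
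$$3\int\frac1m\sum_j\Gamma_k(\rho_k+z_k^j,a_k)\,d\mu(t).$$
Tonelli's theorem, Lemma 3 and Lemma 2 therefore give
$$\mathbb E\sum_{k<n}B_k\le K\Theta_n\int\Big(\mathbb E\sum_{k<n}|(Dd_k)(t)|^2\Big)^{1/2}d\mu(t)\le KL\Theta_nV.\qquad\square$$

We can now prove the main theorem.

**Theorem 1.** *Assume (R1)–(R3), and let $\{x_n\}$ be generated by Algorithm 1 with any $m\ge1$.*

*(i) Almost surely, $x_n$ converges strongly to $P_\Omega x_0$.*

*(ii) There is an absolute constant $K_0$ such that, if $f\in\{c,\,q\circ A\}$ is $(r,L)$-separable, then for every $n\ge1$,*
$$\mathbb Ef(x_n)_+\le K_0LR\Big(\frac{\sqrt r}n+\frac{r^2\log(2rn)}{m\sqrt n}\Big).\tag{9}$$

**Proof.** (i) By Lemma 4, each $(Z_n^j)_n$ is an $L^2$-bounded martingale, and $\mathbb E\sum_k(\gamma_k^j)^2\|d_k\|^2\le R^2$. Thus, almost surely, all the $Z_n^j$ stay bounded and all these series converge.

On such a sample path, all points occurring in Lemma 5 lie in an open ball on which $f$ is Lipschitz, say with constant $L'$. By (6),
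$$|\Delta_k|+B_k\le\frac{L'}m\sum_j(2+3|\gamma_k^j|)\|d_k\|.$$
The sum of these terms over $k<n$ is $O(\sqrt n)$ by the Cauchy–Schwarz inequality. Hence (7) and Lemma 4 give $\limsup_nf(x_n)\le0$ for both $f=c$ and $f=q\circ A$.

By weak lower semicontinuity, every weak cluster point of $\{x_n\}$ lies in $\Omega$ and within distance $R$ of $x_0$. The only such point is $s=P_\Omega x_0$, so $x_n\rightharpoonup s$. Consequently,
$$\|x_n-s\|^2\le2R^2-2\langle x_n-x_0,s-x_0\rangle\to0.$$

(ii) We have $f(x_0)\le f(s)+LR\le LR$. By Lemma 4, $\bar\ell_k(u_{k+1})\le0$ and $V\le R$. Proposition 2 gives $n\,\mathbb Ef(x_n)_+\le LR+KLR\Theta_n$, which implies (9). $\square$

**Corollary 1.** *Assume (R1)–(R3). Let $c$ be $(r,L_1)$-separable, let $q\circ A$ be $(r,L_2)$-separable, and let $\varepsilon\in(0,1)$. Choose*
$$n=\lceil2K_0\sqrt r/\varepsilon\rceil,\qquad m=\lceil r^{3/2}\sqrt n\log(2rn)\rceil.$$
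*Then $\mathbb Ec(x_n)_+\le\varepsilon L_1R$ and $\mathbb Eq(Ax_n)_+\le\varepsilon L_2R$. The algorithm uses $O(\sqrt r/\varepsilon)$ products with $A$ and $A^*$, and*
$$O\big(r^{9/4}\varepsilon^{-3/2}\log(2r/\varepsilon)\big)$$
*function values and subgradients. The implied constants are absolute.*

**Proof.** With this $m$, the second term in (9) is at most the first. $\square$

The same complexity holds for minimization with an unknown optimal value.

**Theorem 2.** *Let $f$ be $(r,L)$-separable, with measurably selected subgradients. Let $F\subseteq X$ be closed and convex, let $x_0\in F$, and suppose that $f$ has a minimizer $x^*$ over $F$ with $\|x^*-x_0\|\le R$, where $L,R>0$. Fix $n$ and $m$, and replace Steps 2 and 3 by*
$$u_{k+1}=P_F\Big(u_k-\frac\tau m\sum_jg_k^j\Big),\qquad g_k^j\in\partial f(p_k^j),\qquad\tau=\frac R{L\Theta_n}.$$
*Then $x_n\in F$ and $\mathbb Ef(x_n)-f(x^*)\le KLR\Theta_n/n$. In particular, $O(r^{9/4}\varepsilon^{-3/2}\log(2r/\varepsilon))$ subgradients suffice for expected error $\varepsilon LR$.*

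**Proof.** The point $x_n$ is an average of points of $F$. Since $\bar\ell_k(x^*)\le f(x^*)$, the projection inequality gives
$$\bar\ell_k(u_{k+1})-f(x^*)\le\frac{\|u_k-x^*\|^2-\|u_{k+1}-x^*\|^2-\|d_k\|^2}{2\tau}.$$
Summing and applying Proposition 2, we obtain
$$n\big[\mathbb Ef(x_n)-f(x^*)\big]\le LR+\frac{R^2-V^2}{2\tau}+KL\Theta_nV\le LR+\frac{R^2}{2\tau}+\frac{\tau K^2L^2\Theta_n^2}2.$$
Substitute the value of $\tau$. For the last assertion, choose $n$ and $m$ as in Corollary 1, with the present constant. $\square$

We finally show that the term $\sqrt r/n$ in (9) is sharp in both $r$ and $n$. A *linear-span method* works in rounds. In each round it queries finitely many points of $x_0+\mathcal S$, where $\mathcal S$ is the span of the subgradients of $c$ and $q\circ A$ received in earlier rounds. Its output lies in the corresponding affine space after the last round. It may be randomized, and Algorithm 1 is such a method. The proof is a chain construction of the classical kind [9,10].

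**Theorem 3.** *Let $1\le r\le n$. There are a consistent finite-dimensional SFP with an $(r,L)$-separable function $c$ and $LR>0$, and a subgradient selection, such that every linear-span method with $n$ rounds outputs a point $x$ with*
$$c(x)\ge\frac{\sqrt r\,LR}{6n}.$$
*This holds for any number of queries per round.*

**Proof.** Take $A=0$, $q=0$ and $x_0=0$. Put $s=\max\{r-1,1\}$, $J=\lceil(n+1)/s\rceil$ and $N=Js$, so that $n<N\le2n$. For $x=(x(1),\dots,x(N))\in\mathbb R^N$, set $x(0)=1$ and
$$c(x)=\sum_{l=0}^{J-1}\ \max_{1\le i\le s}\big(x(ls)-x(ls+i)\big)_+.$$
The all-ones vector is feasible, and every feasible point has all coordinates at least $1$. Thus $R=\sqrt N$.

If $r\ge2$, each term is a $\sqrt2$-Lipschitz function of at most $r$ coordinates, and each coordinate occurs in at most two terms. By the Cauchy–Schwarz inequality, $c$ is $(r,L)$-separable with $L=2\sqrt J$. If $r=1$, the same holds with $D$ given by consecutive differences. In either case,
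$$LR=2N/\sqrt s\le6n/\sqrt r.$$

For each term, select the subgradient $0$ if the term vanishes. Otherwise, select the gradient of the maximizing affine piece with the least index.

Suppose that $x$ is supported on the first $k$ coordinates. The terms with $ls>k$ vanish. In each remaining term, the least maximizing coordinate has index at most $k+1$, because all coordinates beyond $k$ are equal. So the subgradient is supported on the first $k+1$ coordinates.

After $n$ rounds, the output therefore has $x(N)=0$, and
$$c(x)\ge\sum_{l=0}^{J-1}\big[x(ls)-x(ls+s)\big]=1.\qquad\square$$

## 4. Application to Signal Recovery

Consider measurements
$$b=Ax^\natural+e,\qquad\|e\|\le\delta,$$
where $A\in\mathbb R^{M\times N}$ has independent $N(0,1/M)$ entries. Let $\Psi\in\mathbb R^{P\times N}$ be a fixed matrix with $\Psi^\top\Psi=I$, and take
$$c(x)=\|\Psi x\|_1-\varsigma,\qquad q(y)=\|y-b\|-\delta.$$
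We assume that the radius is exact, that is, $\varsigma=\|\Psi x^\natural\|_1$. The constraints in [8] have this form with $\Psi=I$ and $\delta=0$. The algorithm accesses $\Psi$ only through values and subgradients of $c$.

For $1\le s\le P$, let $\sigma_s$ be the $\ell_1$ norm of $\Psi x^\natural$ after its $s$ entries of largest modulus have been removed.

**Corollary 2.** *There is an absolute constant $K_1$ with the following property. If $M\ge K_1s\log(3P/s)$, then with probability at least $1-2\exp(-M/K_1)$ over $A$, the following holds for all $x^\natural$ and $e$ as above. Put*
$$n=\lceil K_1\sqrt{P/s}\rceil,\qquad m=\lceil\sqrt n\log2n\rceil.$$
*Let $x^{(i+1)}$ be the $n$th iterate of Algorithm 1, started at $x^{(i)}$ with fresh Gaussian variables. Then, conditionally on $A$,*
$$\mathbb E\|x^{(i)}-x^\natural\|\le2^{-i}\|x^{(0)}-x^\natural\|+\frac{4\sigma_s}{\sqrt s}+8\delta.$$

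**Proof.** We first derive a standard error bound (compare [25,26]). Let
$$T=\{v:\|v\|=1,\ \|\Psi v\|_1\le3\sqrt s\},\qquad\theta=\sqrt{2\log(P/s)}.$$
For $v\in T$,
$$\langle\xi,v\rangle=\langle\Psi\xi,\Psi v\rangle\le3\sqrt s\,\theta+\Big(\sum_l(|(\Psi\xi)_l|-\theta)_+^2\Big)^{1/2}.$$
The entries of $\Psi\xi$ have variance at most $1$, and $\mathbb E(|\gamma|-\theta)_+^2\le\exp(-\theta^2/2)$. Hence, if $T$ is nonempty,
$$w:=\mathbb E\sup_{v\in T}\langle\xi,v\rangle\le(3\theta+1)\sqrt s.$$

Gordon's theorem and the Gaussian operator norm bound [26, Chapter 9] state that each of
$$\sqrt M\inf_{v\in T}\|Av\|\ge\sqrt{M-1}-w-t,\qquad\sqrt M\|A\|\le\sqrt M+\sqrt N+t$$
fails with probability at most $\exp(-t^2/2)$. Take $t=\sqrt M/4$ and $K_1$ large. With the stated probability, $\|Av\|\ge1/2$ on $T$ and $\|A\|\le3\sqrt{P/s}$.

For any $x$, the vector $v=x-x^\natural$ satisfies
$$\|\Psi v\|_1\le2\sqrt s\|v\|+c(x)_++2\sigma_s$$
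by the triangle inequality. So either $\sqrt s\|v\|\le c(x)_++2\sigma_s$, or $v/\|v\|\in T$. In both cases,
$$\|x-x^\natural\|\le\frac{c(x)_++2\sigma_s}{\sqrt s}+2q(Ax)_++4\delta.$$

By Proposition 1(ii), $c$ is $(1,\sqrt P)$-separable and $q\circ A$ is $(1,\|A\|)$-separable. Since $x^\natural\in\Omega$, Theorem 1 yields
$$\mathbb E\big[\|x^{(i+1)}-x^\natural\|\,\big|\,x^{(i)}\big]\le\frac{14K_0\sqrt{P/s}}n\|x^{(i)}-x^\natural\|+\frac{2\sigma_s}{\sqrt s}+4\delta.$$
Take $K_1\ge28K_0$ and iterate. $\square$

Each restart takes $O(\sqrt{P/s})$ iterations and $O((P/s)^{3/4}\log(2P/s))$ subgradients. Under the same error bound, the usual Fejér estimate for subgradient projections gives order $P/s$ for both. Restarted smoothing also gives accelerated linear rates in compressed sensing [27], but it uses the $\ell_1$ structure explicitly.

## 5. Conclusions

For Lipschitz constraints that are sums of convex functions of boundedly many linear forms, inertia combined with persistent random offsets accelerates the relaxed CQ algorithm. The method converges strongly almost surely, needs no operator norm, and attains the optimal number of iterations among linear-span methods. Its subgradient count is $O(\varepsilon^{-3/2}\log(2/\varepsilon))$ in every dimension. Thus partial separability lowers the black-box complexity of nonsmooth convex problems even when the decomposition is hidden.

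For linear-span methods and fixed $r$, the optimal exponent of the total subgradient count lies between $1$ and $3/2$, and we have not determined it. Our guarantees concern a randomized method, and we make no claim about its numerical performance.

## References

1. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
2. Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **2002**, *18*, 441–453.
3. Yang, Q. The relaxed CQ algorithm solving the split feasibility problem. *Inverse Probl.* **2004**, *20*, 1261–1266.
4. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
5. Polyak, B.T. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* **1964**, *4*, 1–17.
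6. Suantai, S.; Pholasa, N.; Cholamjiak, P. The modified inertial relaxed CQ algorithm for solving the split feasibility problems. *J. Ind. Manag. Optim.* **2018**, *14*, 1595–1615.
7. Ma, X.; Liu, H. An inertial Halpern-type CQ algorithm for solving split feasibility problems in Hilbert spaces. *J. Appl. Math. Comput.* **2022**, *68*, 1699–1717.
8. Suebcharoen, T.; Suparatulatorn, R.; Chaobankoh, T.; Kunwai, K.; Mouktonglang, T. An inertial relaxed CQ algorithm with two adaptive step sizes and its application for signal recovery. *Mathematics* **2024**, *12*, 2406.
9. Nemirovski, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley, 1983.
10. Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *J. Complexity* **1994**, *10*, 451–463.
11. Bubeck, S.; Jiang, Q.; Lee, Y.T.; Li, Y.; Sidford, A. Complexity of highly parallel non-smooth convex optimization. In *Proc. NeurIPS*, 2019.
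12. Griewank, A.; Toint, P.L. On the unconstrained optimization of partially separable functions. In *Nonlinear Optimization 1981*; Academic Press, 1982.
13. Nesterov, Y. Smooth minimization of non-smooth functions. *Math. Program.* **2005**, *103*, 127–152.
14. Chambolle, A.; Pock, T. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.* **2011**, *40*, 120–145.
15. Duchi, J.C.; Bartlett, P.L.; Wainwright, M.J. Randomized smoothing for stochastic optimization. *SIAM J. Optim.* **2012**, *22*, 674–701.
16. Carmon, Y.; Jambulapati, A.; Jin, Y.; Lee, Y.T.; Liu, D.; Sidford, A.; Tian, K. ReSQueing parallel and private stochastic convex optimization. In *Proc. FOCS*, 2023.
17. Diakonikolas, J.; Guzmán, C. Optimization on a finer scale: Bounded local subgradient variation perspective. arXiv:2403.16317, 2024.
18. Lan, G. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.* **2015**, *149*, 1–45.
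19. Chen, Y.; Lan, G.; Ouyang, Y.; Zhang, W. Fast bundle-level methods for unconstrained and ball-constrained convex optimization. *Comput. Optim. Appl.* **2019**, *73*, 159–199.
20. Bauschke, H.H.; Combettes, P.L. A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. *Math. Oper. Res.* **2001**, *26*, 248–264.
21. Devroye, L.; Lugosi, G.; Neu, G. Prediction by random-walk perturbation. In *Proc. COLT*, 2013.
22. Abernethy, J.; Lee, C.; Sinha, A.; Tewari, A. Online linear optimization via smoothing. In *Proc. COLT*, 2014.
23. Duchi, J.; Hazan, E.; Singer, Y. Adaptive subgradient methods for online learning and stochastic optimization. *J. Mach. Learn. Res.* **2011**, *12*, 2121–2159.
24. Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*; Cambridge University Press, 1997.
25. Candès, E.J.; Eldar, Y.C.; Needell, D.; Randall, P. Compressed sensing with coherent and redundant dictionaries. *Appl. Comput. Harmon. Anal.* **2011**, *31*, 59–73.
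26. Foucart, S.; Rauhut, H. *A Mathematical Introduction to Compressive Sensing*; Birkhäuser, 2013.
27. Roulet, V.; Boumal, N.; d'Aspremont, A. Computational complexity versus statistical performance on sparse recovery problems. *Inf. Inference* **2020**, *9*, 1–32.
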